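\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Sparse Regression with Log-GARCH Errors]
{When Log-GARCH Errors Square the Minimax Rate of Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear regression with stationary, invertible log-GARCH errors, the time series version of log-linear heteroscedasticity. Besides moment and identifiability conditions, we assume that the first non-zero ARCH coefficient has a known lag, and that the unknown noise density is bounded, continuous at zero and positive there. For a well-conditioned design independent of the errors, with i.i.d.\ sub-Gaussian or weakly dependent Gaussian rows, we estimate an $s$-sparse vector of $p\to\infty$ coefficients with Euclidean error of order $s\log(ep/s)/n$, provided that $s\log(ep)\le n^{1-\iota}$ for some $\iota>0$. This is the square of the usual rate. The estimator consists of a Lasso start, one volatility fit and $\OO(\log n)$ closed-form steps, and does not use $s$. For i.i.d.\ Gaussian rows with known covariance and a known bound $s$, we also select all signals above a multiple of $\sqrt s\log p/n$ and give confidence sets valid in finite samples. For regular noise densities and exogenous volatility covariates, the estimation rate is optimal, and so is the selection rate if $s\le p^{1-\iota}$. In fixed dimension we obtain the rate $n$ with predictable covariates, lagged responses included.
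\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Consider observations from the regression model
\begin{equation}\label{eq:mean}
Y_t=X_t^T\alpha+e_t,\qquad e_t=\sigma_t\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
where $X_t\in\R^p$, the noise $\epsilon_t$ is i.i.d.\ with density $f$, and the scale obeys
\begin{equation}\label{eq:vol}
\log\sigma_t^2=Z_t^T\beta+\sum_{j=1}^{d_1}a_j\log e_{t-j}^2+\sum_{j=1}^{d_2}b_j\log\sigma_{t-j}^2 .
\end{equation}
The observed covariate $Z_t$ has fixed dimension and first component $1$. Our target is the true value $\alpha_0$ of $\alpha$. It has at most $s$ non-zero components, where $1\le s\le p$, and $p$ may be much larger than $n$.

Without the two sums in \eqref{eq:vol}, this is the multiplicative heteroscedasticity model of Harvey (1976) \cite{Harvey}. Ho and Masuda (2024) \cite{HM} estimate it by an adaptive ridge iteration, which alternates a weighted regression for the mean with a regression of log squared residuals for the scale. The singularity of the logarithm at zero is the main obstacle in their analysis, and they state their normal limit for the scale parameter under the condition
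\begin{equation}\label{eq:neg}
\E\big[|\epsilon_1|^{-(1+\tau)}\big]<\infty\quad\text{for some }\tau>0 .
\end{equation}
They close by asking for extensions to time series and to high dimensions.

With the two sums, \eqref{eq:vol} is the log-GARCH model with covariates, which goes back to Geweke (1986) \cite{Geweke}, Pantula (1986) \cite{Pantula} and Milh{\o}j (1987) \cite{Milhoj}. For directly observed errors, Francq et al.\ (2013) \cite{FWZ} proved asymptotic normality of the quasi-likelihood estimator of the volatility parameters. Sucarrat et al.\ (2016) \cite{SGE} developed estimation through the ARMA representation of $\log e_t^2$, which we use below. Reweighted sparse estimators of the mean were studied by Wagener and Dette (2013) \cite{WD} and, for time series with volatility bounded away from zero, by Ziel (2016) \cite{Ziel}. In these works, modelling the variance lowers the asymptotic covariance and leaves the rate $\sqrt n$ unchanged. The corresponding benchmark in high dimensions is the minimax error $\sqrt{s\log(ep/s)/n}$ under independent Gaussian errors; see Raskutti et al.\ (2011) \cite{RWY}.

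We show that in \eqref{eq:mean}--\eqref{eq:vol} the singularity of the logarithm changes the rate. Suppose that $f(0)>0$ and that some $a_j\ne0$. If $\alpha$ is wrong by a small vector $\delta$, then a fraction of order $\|\delta\|$ of the log squared residuals are wrong by an amount of order one. The size of the subsequent observations exposes these mistakes. The evidence against $\alpha$ therefore grows like $n\|\delta\|$, instead of the usual $n\|\delta\|^2$.

Under the assumptions of Section \ref{sec31}, we turn this observation into the following results.
\begin{enumerate}
\item For well-conditioned sub-Gaussian designs independent of the errors, with $p\to\infty$ and $s\log(ep)\le n^{1-\iota}$, an explicit iteration has error of order $s\log(ep/s)/n$. It is given neither $s$ nor $f$, but it needs a bound on the design constants and one sufficiently large tuning constant.
\item For i.i.d.\ Gaussian rows with known covariance and a known bound $s$, one more step selects all signals above a multiple of $\sqrt s\log p/n$. The usual threshold is $\sqrt{\log p/n}$. The same step gives confidence sets that are valid for every $n$.
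\item For fixed $p$ and predictable covariates, a sequence of weighted ridge regressions is $n$-consistent, and the volatility parameters are estimated as if $\alpha_0$ were known.
\item For regular $f$ and exogenous covariates, these rates are optimal (for selection, when $s\le p^{1-\iota}$). A regular $f$ vanishes at zero exactly when \eqref{eq:neg} holds. In that case, given a slightly stronger moment of $1/\sigma_t$, no estimator improves on the usual rate.
\end{enumerate}
To our knowledge, none of these rates has been established for log-GARCH errors before.

Rates faster than $\sqrt n$ are classical for discontinuous or singular densities (Ibragimov and Has'minskii (1981) \cite{IH}) and for thresholds (Chan (1993) \cite{Chan}). In high dimensions they occur under uniform noise (Yi and Neykov (2024) \cite{YN}) and in noiseless one-bit sensing (Jacques et al.\ (2013) \cite{JLBB}). Here the noise may be Gaussian and the regression function is linear. Our use of shrinking windows follows the localization idea from the learning of halfspaces, due to Balcan et al.\ (2007) \cite{BBZ} and combined with sparsity by Zhang (2018) \cite{Zhang}. We enforce sparsity by hard thresholding at an enlarged level, as in Jain et al.\ (2014) \cite{JTK}.

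Section \ref{sec2} defines the estimators. Section \ref{sec3} lists the assumptions and then states the four results as Theorems \ref{thm1}, \ref{thm2}, \ref{thm3} and \ref{thm4}. Limitations and open questions are collected in Section \ref{sec4}, and all proofs are in the Appendices.

\section{Constructing the Estimators}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $I(\cdot)$ for an indicator and $\cil$ for convergence in law. The letter $C$ and the relation $\lesssim$ refer to constants that do not depend on $n$, $p$, $s$ or $\alpha_0$. Put
\[
H(s):=s\log(ep/s).
\]
The map $\mathcal T_j$ keeps the $j$ components of a vector that are largest in absolute value and sets the others to zero. The map $\mathcal P_h$ is the projection onto the ball $\{\|v\|\le h\}$. A fraction with zero denominator is read as zero.

\subsection{The volatility fit}
Let $c_0:=\E[\log\epsilon_1^2]$ and $u_t:=\log\epsilon_t^2-c_0$. Let $\beta^\ast$ be $\beta$ with $c_0(1-\sum_jb_j)$ added to the intercept, and let $\theta:=(\beta^\ast,a,b)\in\Theta$ have true value $\theta_0$. Define coefficients by
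\[
\frac{\sum_ja_jz^j}{1-\sum_jb_jz^j}=\sum_{j\ge1}\pi_j(\theta)z^j,\qquad
\frac1{1-\sum_jb_jz^j}=\sum_{j\ge0}\chi_j(\theta)z^j,
\]
and set
\begin{equation}\label{eq:u}
u_t(\theta):=\log e_t^2-\sum_{j\ge1}\pi_j(\theta)\log e_{t-j}^2-\sum_{j\ge0}\chi_j(\theta)Z_{t-j}^T\beta^\ast .
\end{equation}
Then \eqref{eq:vol} says that $u_t(\theta_0)=u_t$. The observable version $\hat u_t(\alpha,\theta)$ is obtained from \eqref{eq:u} by dropping the terms with time index below $1$ and replacing each $\log e_i^2$ by
\[
L_i(\alpha):=\log\max\{(Y_i-X_i^T\alpha)^2,\,n^{-4}\}.
\]
The least squares estimator of $\theta$ is
\[
\hat\theta_n(\alpha):=\argmin_{\theta\in\Theta}\sum_{t=1}^n\hat u_t(\alpha,\theta)^2 .
\]
Given an initial estimator $\alpha^{(0)}$, we compute $\tilde\theta_n:=\hat\theta_n(\alpha^{(0)})$ once and keep it during the iteration.

\subsection{Shrinking windows}
Let $d$ be the first lag at which the true $a_j$ is non-zero, so that $\pi_d(\theta_0)\neq0$. Put $N_t:=1$ in the sparse setting and $N_t:=\max(1,\|X_t\|)$ in the fixed-dimensional setting. Write
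\[
x_t:=X_t/N_t,\qquad r_t=r_t(\alpha):=(Y_t-X_t^T\alpha)/N_t,\qquad w(z):=\{(1-z^2)_+\}^2 .
\]
For a bandwidth $h>0$ and $t\le n-d$, define
\begin{equation}\label{eq:psi}
\psi_t=\psi_t(\alpha,h):=w(r_t/h)\,\frac{r_t\,\hat u_{t+d}(\alpha,\tilde\theta_n)}{2\pi_d(\tilde\theta_n)} .
\end{equation}
Sums involving $\psi_t$ or $w(r_t/h)$ run over $1\le t\le n-d$.

To motivate \eqref{eq:psi}, put $\Delta_t=x_t^T(\alpha-\alpha_0)$. Using the wrong residual at time $t$ adds $2\pi_d\log|1+\Delta_t/r_t|\approx2\pi_d\Delta_t/r_t$ to $\hat u_{t+d}$. The fraction in \eqref{eq:psi} is thus $\Delta_t$ plus a noise of size $|r_t|\le h$. About $nh$ observations fall in the window, so regressing this fraction on $x_t$ should estimate $\alpha-\alpha_0$ with error $h\sqrt{H(s)/(nh)}$. This is smaller than $h$ as long as $h$ is large compared with $H(s)/n$, and then the window can be narrowed.

Given a ratio $\varrho\in(0,1)$, we accordingly use the bandwidths
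\[
h_k:=\varrho^{\,k-k_n}/n,\qquad k=0,\dots,k_n,
\]
where $k_n=\OO(\log n)$ is the largest integer for which $h_0\le e^{-\sqrt{\log n}}$.

\subsection{The sparse iteration}
Let $K_X>1$ be the design constant of Assumption \ref{A4} below, and take $\varrho:=1-1/(2K_X^2)$. For a tuning parameter $A>1$, let $s_k$ be the largest $j\le p$ with $AH(j)\le nh_k$, and $s_k:=0$ if there is none. We start from the thresholded Lasso
\[
\alpha^{(0)}:=\mathcal T_{s_0}\Big(\argmin_{\alpha\in\R^p}\Big\{\frac1n\sum_{t=1}^n(Y_t-X_t^T\alpha)^2+(\log n)\sqrt{\frac{\log(ep)}n}\,\|\alpha\|_1\Big\}\Big).
\]
With $g(\alpha,h):=\sum_tX_t\psi_t\big/\sum_tw(r_t/h)$, the update is
\begin{equation}\label{eq:iter}
\alpha^{(k+1)}:=\alpha^{(k)}+\mathcal P_{h_k}\Big[\mathcal T_{s_k}\big(\alpha^{(k)}-K_X^{-1}g(\alpha^{(k)},h_k)\big)-\alpha^{(k)}\Big],
\end{equation}
and the final estimator is $\hat\alpha_n:=\alpha^{(k_n+1)}$. The projection prevents the late steps, whose windows hold too few observations, from undoing the early ones. This is why $s$ need not be known.

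\subsection{A coordinatewise correction}\label{sec24}
Suppose that the $X_t$ are i.i.d.\ $N(0,\Sigma)$, and that $\Sigma$ and $s$ are known. Compute $\hat\alpha_n$ and $\tilde\theta_n$ from the first half of the sample. For a constant $A'>1$, put $\lambda:=A'H(s)/n$ and $h:=A'\lambda$. Generate independent $N(0,1)$ variables $W_t$. Treating the second half as a sample of its own, compute $\psi=(\psi_t)$ from the perturbed residuals $Y_t-X_t^T\hat\alpha_n-\lambda W_t$. Define
\[
G:=\Sigma^{-1}\sum_tX_t\psi_t,\qquad Q:=\sum_tW_t\psi_t,\qquad\check\alpha_n:=\hat\alpha_n-\lambda G/Q .
\]
Here $W_t$ acts as an extra covariate whose coefficient is wrong by a known amount, which calibrates the step. For $q>0$ and $j\le p$, the accompanying confidence set is
\[
\mathcal C_j:=\Big\{a\in\R:\ |\lambda G_j-(\hat\alpha_{nj}-a)Q|\le q\|\psi\|\sqrt{\lambda^2(\Sigma^{-1})_{jj}+(\hat\alpha_{nj}-a)^2}\Big\}.
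\]

\subsection{The fixed-dimensional iteration}
For fixed $p$ we take $\varrho=1/2$, let $\alpha^{(0)}$ be the ordinary least squares estimator, and iterate the weighted ridge step
\begin{equation}\label{eq:ridge}
\alpha^{(k+1)}:=\alpha^{(k)}-\mathcal P_{h_k}\Big[\Big(I_p+\sum_tw(r_t/h_k)x_tx_t^T\Big)^{-1}\sum_tx_t\psi_t\Big],
\end{equation}
with $r_t$ and $\psi_t$ evaluated at $(\alpha^{(k)},h_k)$. We denote the result by $\bar\alpha_n:=\alpha^{(k_n+1)}$. This version has no tuning parameter.

\section{Main results}\label{sec3}
\subsection{Assumptions}\label{sec31}
\begin{assump}\label{A1}
The process $(Z_t,\sigma_t,\epsilon_t)_{t\in\mathbb Z}$ is stationary and ergodic, and its law does not depend on $n$. For a filtration $(\F_t)$, the pair $(Z_t,\sigma_t)$ is $\F_{t-1}$-measurable, and $\epsilon_t$ is $\F_t$-measurable and independent of $\F_{t-1}$, with mean $0$ and variance $1$. All moments of $Z_t$ are finite, and $\E[\sigma_t^2+\sigma_t^{-1-\tau}]<\infty$ for some $\tau>0$.
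\end{assump}

\begin{assump}\label{A2}
The set $\Theta$ is compact and convex, with $\theta_0$ in its interior, and $1-\sum_jb_jz^j\ne0$ for $|z|\le1$ and $\theta\in\Theta$. We have $\E[(u_t(\theta)-u_t)^2]>0$ for $\theta\ne\theta_0$, and $J:=\E[\nabla u_t(\theta_0)\nabla u_t(\theta_0)^T]$ is positive definite. The true $a$ is non-zero, and its first non-zero lag $d$ is known.
\end{assump}

\begin{assump}\label{A3}
The density $f$ is bounded, continuous at $0$, and $f(0)>0$.
\end{assump}

\begin{assump}[Sparse setting]\label{A4}
The process $(X_t)$ is stationary and independent of $(\F_t)$. With $\Sigma:=\E[X_tX_t^T]$, every unit vector $v$ satisfies
\[
v^T\Sigma v\ge1/K_X,\qquad\E\big[\exp\{(X_t^Tv)^2/K_X\}\big]\le2 .
\]
Either the $X_t$ are independent, or they are jointly Gaussian and, for every unit vector $v$, the covariance matrix of $(X_t^Tv)_{1\le t\le n}$ has norm at most $K_X$.
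\end{assump}

\begin{assump}[Fixed-dimensional setting]\label{A5}
The dimension $p$ is fixed, $X_t$ is $\F_{t-1}$-measurable, and $(X_t,Z_t,\sigma_t,\epsilon_t)$ is stationary and ergodic with a law not depending on $n$. The matrix $\E[X_tX_t^T]$ is positive definite, and $\E[N_t^2(1+\sigma_t^2)+(N_t/\sigma_t)^{1+\tau}]<\infty$.
\end{assump}

Assumption \ref{A2} consists of the usual invertibility and identifiability conditions, together with the presence of an ARCH effect. Assumption \ref{A3} covers the normal, Laplace and $t$ laws, and requires no symmetry. The moment condition on $\sigma_t$ is mild. For instance, let $d_1=d_2=1$, $a_1>0$, $b_1\ge0$, $a_1+b_1<1$, and let $Z_t$ be bounded. Then $\sigma_t$ lies between two constant multiples of $\prod_{j\ge1}|\epsilon_{t-j}|^{a_1(a_1+b_1)^{j-1}}$. By Jensen's inequality, the condition holds for every bounded $f$ as soon as $(1+\tau)a_1<1$.

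\subsection{Estimation Under Sparsity}
In the next two theorems $p$, $s$, $\Sigma$ and $\alpha_0$ may change with $n$. The conclusions are therefore uniform over all $s$-sparse $\alpha_0$.

\begin{thm}\label{thm1}
Let Assumptions \ref{A1} to \ref{A4} hold. Suppose that $p\to\infty$ and $s\log(ep)\le n^{1-\iota}$ for some $\iota>0$. There are constants $A_0$ and $C$ such that, whenever $A_0\le A\le\log n$,
\[
\PP\left[\|\hat\alpha_n-\alpha_0\|\le CA\,\frac{s\log(ep/s)}n\right]\to1 .
\]
\end{thm}

\begin{rem}
The constants depend only on $K_X$ and on the model for the errors. A large constant $A$ gives the rate $H(s)/n$. The choice $A=\log\log n$ needs no knowledge of $A_0$ and loses only that factor. Neither $s$ nor $\iota$ enters the algorithm. In the dense case $s=p$ the error is of order $p/n$.
\end{rem}

\subsection{Weak Signals and Confidence Sets}
Let $\Phi$ be the standard normal distribution function.

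\begin{thm}\label{thm2}
In the setting of Theorem \ref{thm1}, let $A\ge A_0$ be constant and let the $X_t$ be i.i.d.\ $N(0,\Sigma)$, with $\Sigma$ and $s$ known. For every $n$ and $j$,
\begin{equation}\label{eq:cover}
\PP[\alpha_{0j}\in\mathcal C_j]\ge2\Phi(q)-1 .
\end{equation}
If $A'$ is a sufficiently large constant, there is a constant $C$ such that, with probability tending to one,
\begin{equation}\label{eq:sup}
\|\check\alpha_n-\alpha_0\|_\infty\le t_n:=C\frac{\sqrt{H(s)\log p}}n,\qquad
\max_{j\le p}\operatorname{diam}\mathcal C_j\le C\frac{\sqrt{H(s)}}n .
\end{equation}
In particular, if all non-zero components of $\alpha_0$ exceed $2t_n$ in absolute value, then $\{j:|\check\alpha_{nj}|>t_n\}$ is the support of $\alpha_0$ with probability tending to one.
\end{thm}

The proof of \eqref{eq:cover} uses only that the design is Gaussian and independent of the errors and of $(Z_t)$. Coverage thus survives a misspecified volatility equation, although the bound on the diameter need not. The construction combines the Gaussian decomposition of Brillinger (1982) \cite{Brillinger} with the ratio intervals of Fieller (1954) \cite{Fieller}. As in Cand\`es et al.\ (2018) \cite{CFJL}, validity comes from the known law of the covariates.

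\subsection{Fixed Dimension}
For fixed $p$ the covariates may depend on the past of the series, and $X_t$ and $Z_t$ may overlap.

\begin{thm}\label{thm3}
Under Assumptions \ref{A1} to \ref{A3} and \ref{A5},
\[
n(\bar\alpha_n-\alpha_0)=\Op(1),\qquad
\sqrt n\big(\hat\theta_n(\bar\alpha_n)-\theta_0\big)\cil N\big(0,\operatorname{var}[\log\epsilon_1^2]\,J^{-1}\big).
\]
\end{thm}

The normal limit is the same as for $\hat\theta_n(\alpha_0)$, which uses the true errors.

\subsection{Lower Bounds and the Negative Moments Condition}
Let $f_{\mu,v}$ be the density of $e^v(\epsilon_1+\mu)$, and write $\KL$ for the Kullback--Leibler divergence. We call $f$ \emph{regular} if
\begin{equation}\label{eq:reg}
\KL(f_{\mu,v},f)\le C(\mu^2+v^2)\qquad\text{for }|\mu|,|v|\le1 .
\end{equation}
The normal, Laplace and $t$ densities are regular. A regular density has a bounded continuous version, and for this version \eqref{eq:neg} holds if and only if $f(0)=0$; see Appendix \ref{appE}.

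\begin{thm}\label{thm4}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold, let $f$ be regular, and let $(Z_t)$ be exogenous in the sense that all $Z_t$ are $\F_0$-measurable. There is a constant $c>0$ such that the following holds whenever $H(s)\le n$, even if $f$ and $\theta_0$ are known.
\begin{enumerate}
\item[(a)] For every estimator $\alpha_n^\dagger$ there is an $s$-sparse $\alpha_0$ with
\[
\PP\big[\|\alpha_n^\dagger-\alpha_0\|\ge cH(s)/n\big]\ge1/2 .
\]
\item[(b)] If $p\ge16s$, every estimator of the support fails with probability at least $1/2$ for some $\alpha_0$ having $s$ non-zero components, all equal to $c\sqrt s\log(p/s)/n$.
\item[(c)] If \eqref{eq:neg} holds and $\E[\sigma_t^{-2-\tau}]<\infty$, then (a) is true with $\sqrt{H(s)/n}$ in place of $H(s)/n$.
\end{enumerate}
\end{thm}

When the assumptions of Theorems \ref{thm1} and \ref{thm4} both hold, the minimax rate is therefore $s\log(ep/s)/n$. In the setting of Theorem \ref{thm2} with $s\le p^{1-\iota}$, the weakest signals that permit exact selection have order $\sqrt s\log p/n$. Unlike the usual threshold, this one grows with the number of signals. Part (a) with fixed $p$ shows that the rate in Theorem \ref{thm3} cannot be improved in general. Finally, part (c) shows that \eqref{eq:neg}, a technical condition in the static model, separates the two rates in the dynamic one.

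\section{Discussion and Concluding Remarks}\label{sec4}
The fast rates rest on taking \eqref{eq:vol} literally for errors as small as $H(s)/n$. If the data are rounded, or if $\log e^2$ is replaced by $\log(e^2+\eta^2)$ with a fixed $\eta>0$, our theorems do not apply, and we expect the gain to stop at a bandwidth comparable to the perturbation. Our upper bounds are asymptotic, and we have not studied the sample sizes at which the gain becomes visible.

Several questions remain open. We have not identified the limit law of $n(\bar\alpha_n-\alpha_0)$ or an efficient estimator at this rate. In high dimensions we require the design to be independent of the errors, which excludes long autoregressions, and Theorem \ref{thm2} requires a known Gaussian design law. It would also be of interest to know whether the adaptive ridge penalty of \cite{HM} can replace hard thresholding in \eqref{eq:iter}.

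\appendix

\section{Auxiliary lemmas}\label{appA}
In this appendix Assumptions \ref{A1} to \ref{A3} hold, together with either Assumption \ref{A4} or \ref{A5}. The bandwidth $h$ ranges over a non-random geometric grid of ratio $\varrho$ in $[1/n,e^{-\sqrt{\log n}}]$, possibly a single point. We write
\begin{gather*}
\delta=\alpha-\alpha_0,\qquad\Delta_t=x_t^T\delta,\qquad\xi_t=e_t/N_t,\qquad\omega_t=N_t/\sigma_t,\qquad m=nh,\\
z_t=\xi_t/h,\qquad\langle z\rangle=\max(1,|z|),\qquad U_t=\frac{u_{t+d}}{2\pi_d(\theta_0)},\qquad D_t=L_t(\alpha)-\log e_t^2 ,
\end{gather*}
so that $r_t=\xi_t-\Delta_t$. The variables $U_t$ and $\log e_t^2$ have moments of all orders.

Given $\F_{t-1}$, the density of $\xi_t$ is $\omega_tf(\omega_t\,\cdot)$. Put $\tau'=\tau/(1+\tau)$. Conditioning on the past of the later index and using H\"older's inequality, we get
\begin{equation}\label{eq:small}
\PP[|\xi_t|\le x]\lesssim x,\qquad\PP[|\xi_t|\le x,\ |\xi_i|\le x]\lesssim x^{1+\tau'}\quad(i\ne t).
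\end{equation}
We work throughout on the event that $2n^{-2}\le|e_t|\le n$ and $N_t\le n$ for $1\le t\le n$. Its probability tends to one. Call $\alpha$ \emph{admissible} if $\max_t|X_t^T\delta|\le n$. Distinguishing whether or not $|\Delta_t|\le|\xi_t|/2$ shows that, for admissible $\alpha$,
\begin{equation}\label{eq:D}
|D_t|\lesssim(\log n)\min\{1,|\Delta_t|/|\xi_t|\}.
\end{equation}

The first lemma is a law of large numbers inside the windows.

\begin{lem}\label{lemLLN}
Let $\int\E[|F(z,U_1)|+F(z,U_1)^2]\,dz<\infty$. Let $\zeta_t$ be $1$ or, under Assumption \ref{A5}, an entry of $x_t$ or of $x_tx_t^T$. Then
\[
\max_{h:\,m\ge M}\Big|\frac1m\sum_t\zeta_tF(z_t,U_t)-f(0)\E[\zeta_1\omega_1]\int\E[F(z,U_1)]\,dz\Big|
\]
tends to zero in probability as $n\to\infty$ and then $M\to\infty$.
\end{lem}

\begin{proof}
Put $\bar F(z)=\E[F(z,U_1)]$. The sequences
\[
\zeta_t\{F(z_t,U_t)-\bar F(z_t)\}\qquad\text{and}\qquad\zeta_t\{\bar F(z_t)-\E[\bar F(z_t)\mid\F_{t-1}]\}
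\]
are martingale differences for $(\F_{t+d})$ and $(\F_t)$, respectively. Their variances are $\OO(h)$, since the density of $z_t$ is $\OO(h)$. By Chebyshev's inequality, summed over the geometric grid, their sums are at most $\eta m$ in absolute value for all $m\ge M$, except with probability $\OO(\eta^{-2}/M)$.

The remaining term is $n^{-1}\sum_t\zeta_t\omega_t\int\bar F(z)f(h\omega_tz)\,dz$. Replacing $f(h\omega_tz)$ by $f(0)$ changes it by at most
\[
\frac1n\sum_t\omega_t\int|\bar F(z)|\sup\big\{|f(y)-f(0)|:|y|\le e^{-\sqrt{\log n}}\omega_t|z|\big\}\,dz .
\]
The mean of this bound tends to zero by dominated convergence. The ergodic theorem completes the proof.
\end{proof}

By Assumption \ref{A2}, the coefficients $\pi_j(\theta)$, $\chi_j(\theta)$ and their first two derivatives are $\OO(\kappa^j)$ uniformly on $\Theta$, for some $\kappa<1$. Hence
\begin{equation}\label{eq:filter}
\hat u_t(\alpha,\theta)-u_t(\theta)=D_t-\sum_{j=1}^{t-1}\pi_j(\theta)D_{t-j}+I_t(\theta),
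\end{equation}
where the presample term satisfies $|I_t|+\|\nabla I_t\|\le C_\ast\kappa^t$ for a finite random variable $C_\ast$. Also, the suprema over $\Theta$ of $u_t(\theta)$ and of its first two derivatives have all moments. Thus
\begin{equation}\label{eq:env}
\max_{1\le t\le n}\sup_\theta\{|u_t(\theta)|+\|\nabla u_t(\theta)\|\}=\Op(n^\eta)\qquad\text{for every }\eta>0 .
\end{equation}

\begin{lem}\label{lemVol}
Let $\alpha$ be data-dependent and admissible with probability tending to one.
\begin{enumerate}
\item[(a)] If $n^{-1}\sum_t|\Delta_t|=\Op(n^{-\eta})$ for some $\eta\in(0,1)$, then $\hat\theta_n(\alpha)-\theta_0=\Op(n^{-\eta/3})$.
\item[(b)] If $\max_t|\Delta_t|=\Op(1/n)$, then $\sqrt n(\hat\theta_n(\alpha)-\theta_0)\cil N(0,\operatorname{var}[u_1]J^{-1})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma=1+\sum_t|D_t|$. In case (a), apply \eqref{eq:small}, \eqref{eq:D} and the bound $\min\{1,|\Delta|/|\xi|\}\le I(|\xi|\le x)+|\Delta|/x$ with $x=n^{-\eta/2}$. This gives $\Gamma=\Op(n^{1-\eta/2}\log n)$. In case (b), \eqref{eq:small} gives $\E[\min\{1,M/(n|\xi_t|)\}]=\OO(n^{-1}\log n)$ for fixed $M$, so $\Gamma=\Op(\log^2n)$.

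Let $\ell_n(\theta)=n^{-1}\sum_tu_t(\theta)^2$ and $\hat\ell_n(\theta)=n^{-1}\sum_t\hat u_t(\alpha,\theta)^2$. Uniformly in $\theta$, the differences \eqref{eq:filter} and their gradients have absolute sum $\Op(\Gamma)$ and maximum $\Op(\log n)$. With \eqref{eq:env}, we obtain for every $\eta'>0$
\begin{equation}\label{eq:contrast}
\sup_\theta\{|\hat\ell_n-\ell_n|+\|\nabla\hat\ell_n-\nabla\ell_n\|\}=\Op(\Gamma n^{\eta'-1}).
\end{equation}
By the uniform ergodic theorem, $\ell_n(\theta)$ converges uniformly to $\E[u_1^2]+\E[(u_1(\theta)-u_1)^2]$, and $\nabla^2\ell_n$ converges uniformly to a continuous limit that equals $2J$ at $\theta_0$. So $\hat\theta_n(\alpha)$ is consistent, and it is a zero of $\nabla\hat\ell_n$ with probability tending to one. A Taylor expansion of $\nabla\ell_n$ and \eqref{eq:contrast} yield
\[
\{J+o_p(1)\}(\hat\theta_n(\alpha)-\theta_0)=-\frac1n\sum_tu_t\nabla u_t(\theta_0)+\Op(\Gamma n^{\eta'-1}).
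\]
Since $\nabla u_t(\theta_0)$ is $\F_{t-1}$-measurable, both claims follow from the central limit theorem for stationary ergodic martingale differences.
\end{proof}

We next separate the effect of time $t$ on $\hat u_{t+d}$ from everything else. Define $E_t=E_t(\alpha)$ by
\begin{equation}\label{eq:Edef}
\frac{\hat u_{t+d}(\alpha,\tilde\theta_n)}{2\pi_d(\tilde\theta_n)}=U_t-\frac{D_t}2+E_t .
\end{equation}

\begin{lem}\label{lemE}
Suppose that $\tilde\theta_n-\theta_0=\Op(n^{-\eta_0})$ for some $\eta_0>0$. With probability tending to one, for all $h$ and all admissible $\alpha$,
\[
\sum_tI(|r_t|\le h)E_t^2\le\frac m{\log n}+(\log n)^3\,\#\{t\le n:|\Delta_t|>h\log^2n\}.
\]
\end{lem}

\begin{proof}
Fix $0<\eta<\min(\eta_0,\tau'/3)$. By \eqref{eq:filter}, \eqref{eq:env} and the Cauchy--Schwarz inequality, with probability tending to one,
\[
E_t^2\lesssim n^{-2\eta}+C_\ast^2\kappa^{2t}+\sum_{1\le i\le n,\ i\ne t}\kappa^{|t-i|}D_i^2\qquad\text{for all }t\text{ and }\alpha .
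\]
Call an index $i$ exceptional if $|\Delta_i|>h\log^2n$. By \eqref{eq:D}, the terms in which $t$ or $i$ is exceptional contribute $\Op(\log^2n)$ times the number of exceptional indices, uniformly in $\alpha$ and $h$.

If $t$ is not exceptional and $|r_t|\le h$, then $|\xi_t|\le h':=2h\log^2n$. For large $n$ we have $h'\le h^{1-\eta}$. If $i$ is not exceptional, then \eqref{eq:D} gives $D_i^2\lesssim(\log n)^6\{h^{2\eta}+I(|\xi_i|\le h^{1-\eta})\}$. Since $1/n\le h$, the other terms therefore contribute at most $\Op(\log^6n)$ times
\[
\sum_tI(|\xi_t|\le h')\Big\{h^{2\eta}+\kappa^{2t}+\sum_{i\ne t}\kappa^{|t-i|}I(|\xi_i|\le h^{1-\eta})\Big\}.
\]
This sum does not involve $\alpha$. By \eqref{eq:small} and $(1-\eta)(1+\tau')\ge1+\eta$, its mean is $\OO(mh^\eta\log^2n)$. As $h^\eta\le e^{-\eta\sqrt{\log n}}$, Markov's inequality and a union bound over the $\OO(\log n)$ bandwidths prove the claim.
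\end{proof}

The last lemma is deterministic. Let $\phi(z)=zw(z)$. The functions $w$, $\phi$ and $\phi'$ are Lipschitz and vanish outside $[-1,1]$. Put
\[
S_t=w(z_t)-\phi'(z_t)U_t,\qquad B_t=1+|U_t|+\big|\log|z_t|\big|,
\]
and define $R_t$ by
\begin{equation}\label{eq:expand}
\psi_t=h\phi(z_t)U_t+S_t\Delta_t+R_t+h\phi(r_t/h)E_t .
\end{equation}

\begin{lem}\label{lemDet}
If $|z_t|>2$ and $|\Delta_t|\le|\xi_t|/2$, then $w(r_t/h)$ and all terms of \eqref{eq:expand} vanish. In all cases,
\begin{equation}\label{eq:R}
|S_t\Delta_t+R_t|\lesssim hB_t,\qquad|R_t|\lesssim\frac{B_t}{\langle z_t\rangle}\,|\Delta_t|\min\Big\{1,\frac{|\Delta_t|}{|\xi_t|}\Big\}.
\end{equation}
\end{lem}

\begin{proof}
We drop the index $t$. The first claim holds because then $|r|>h$. By \eqref{eq:psi} and \eqref{eq:Edef},
\begin{equation}\label{eq:SR}
S\Delta+R=h\{\phi(r/h)-\phi(z)\}U-w(r/h)\,rD/2 .
\end{equation}
Truncation can only reduce $|D|$, so $|D|/2\le|\log|r/\xi||\le|\log|r/h||+|\log|z||$. Since $x|\log x|$ is bounded on $(0,1]$, the first bound in \eqref{eq:R} follows. For the second bound, three cases remain.

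Let $|\Delta|\le|\xi|/2$ and $|z|\le2$. There is no truncation, and $-rD/2=r\log(1+\Delta/r)=\Delta+\OO(\Delta^2/|\xi|)$. The Lipschitz properties of $w$ and $\phi'$ give $|R|\lesssim(1+|U|)\Delta^2/h+\Delta^2/|\xi|\lesssim B\Delta^2/|\xi|$.

Let $|\Delta|>|\xi|/2$ and $|z|>1$. Then $S=0$, so $|R|\lesssim hB\le2B|\Delta|/|z|$.

Let $|\Delta|>|\xi|/2$ and $|z|\le1$. Both $S\Delta$ and the first term on the right of \eqref{eq:SR} are $\OO(B|\Delta|)$. The second term is at most $|\xi|$ in absolute value if $|r|\le|\xi|$, and at most $|r||\log|z||$ if $|\xi|<|r|\le h$. Since $|\xi|$ and $|r|$ are at most $3|\Delta|$, it is $\OO(B|\Delta|)$ too.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{appB}
Let $\V$ be the set of vectors of norm at most one in a union of $N$ subspaces of dimension at most $j$, where $j\ge1$. We call $j+\log N$ its \emph{complexity}. The $j$-sparse unit ball has complexity at most $2H(j)$. Note also that $\|\Sigma\|\le K_X$, by Jensen's inequality.

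\begin{lem}\label{lemX}
Let Assumption \ref{A4} hold, let $y$ be at least the complexity of $\V$, and let $M_t\in[0,\infty]$ and $a\in\R^n$ be non-random. Each of the following holds for all $v,v'\in\V$ with probability at least $1-2e^{-y}$, with constants depending only on $K_X$:
\begin{align}
\sum_t(X_t^Tv)^2I(|X_t^Tv|\ge M_t)&\lesssim y+\sum_te^{-M_t^2/(16K_X)},\label{eq:X1}\\
\Big|\sum_ta_t\,v^T(X_tX_t^T-\Sigma)v'\Big|&\lesssim\|a\|\sqrt y+\|a\|_\infty\,y,\label{eq:X2}\\
\Big|\sum_ta_t\,v^T(X_t-\E[X_t])\Big|&\lesssim\|a\|\sqrt y .\label{eq:X3}
\end{align}
\end{lem}

\begin{proof}
The left side of \eqref{eq:X1} is at most $4F(v)^2$, where $F(v)^2=\sum_t(|X_t^Tv|-M_t/2)_+^2$ is convex. The other two left sides are convex in each argument. The unit ball of a $j$-dimensional space lies in the convex hull of $5^j$ points of norm at most $2$. By a union bound, it suffices to treat fixed $v,v'$ of norm at most $2$, with $5y$ in place of $y$.

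Since $(|x|-M/2)^2\le x^2-M^2/4$ for $|x|\ge M/2$, we have
\begin{equation}\label{eq:mgf}
\E\big[\exp\{(|X_t^Tv|-M_t/2)_+^2/(4K_X)\}\big]\le1+2e^{-M_t^2/(16K_X)} .
\end{equation}
For independent rows, \eqref{eq:X1} follows from \eqref{eq:mgf} and Markov's inequality, while \eqref{eq:X2} and \eqref{eq:X3} are the Bernstein and Hoeffding inequalities. For Gaussian rows, \eqref{eq:mgf} bounds $\E[F(v)^2]$, and $F(v)$ is a $1$-Lipschitz function of $(X_t^Tv)_t$. Gaussian concentration then gives \eqref{eq:X1} and \eqref{eq:X3}. Polarization and the Hanson--Wright inequality give \eqref{eq:X2}.
\end{proof}

The next lemma is the main step. It says that $g(\alpha,h)$ behaves like the noiseless least squares gradient $\Sigma\delta$, uniformly over a ball of radius proportional to $h$.

\begin{lem}\label{lemMain}
Let Assumptions \ref{A1} to \ref{A4} hold, and let $\tilde\theta_n$ be as in Lemma \ref{lemE}. Fix a sufficiently small $c>0$ and a sequence $m_n\to\infty$. For each $h$ with $m\ge m_n$, let $\V_h$ have complexity at most $c^3m$. These sets may be random, provided that they and the error process are jointly independent of the design. Put $\mu=f(0)\E[\sigma_1^{-1}]\int w$. With probability tending to one, for all such $h$ and all $\delta\in ch\V_h$,
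\[
\sup_{v\in\V_h}|v^T\{g(\alpha,h)-\Sigma\delta\}|\lesssim c^{17/16}h,\qquad
\sum_tw(r_t/h)\ge\frac{\mu m}2,\qquad\sum_t\psi_t^2\lesssim h^2m .
\]
The implied constants do not depend on $c$.
\end{lem}

\begin{proof}
We apply Lemma \ref{lemLLN} to finitely many functions, with tolerance $c^3$. Conditionally on the errors and on the sets $\V_h$, we apply Lemma \ref{lemX} a bounded number of times per bandwidth, with $y=c^3m$. Since $\sum_he^{-c^3m}\to0$, all the resulting bounds hold together with probability tending to one. Write $\delta=chv_0$ with $v_0\in\V_h$, and let $v\in\V_h$.

\emph{Step 1: the nuisance term.} By \eqref{eq:X1} with $M_t=0$, the point $\alpha$ is admissible. By \eqref{eq:X1} with $M_t=\log^2n$, only $\OO(m/\log^4n)$ indices satisfy $|\Delta_t|>h\log^2n$. Lemma \ref{lemE} gives
\begin{equation}\label{eq:Esmall}
\sum_t\phi(r_t/h)^2E_t^2\lesssim m/\log n .
\end{equation}

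\emph{Step 2: two kinds of atypical indices.} Call $t$ \emph{wild} if $B_t>c^{-1/16}\langle z_t\rangle$, and \emph{tame} otherwise. By Lemma \ref{lemLLN},
\begin{equation}\label{eq:wild}
\sum_{t\text{ wild}}B_t^2\le c^3\sum_tB_t^{50}\langle z_t\rangle^{-48}\lesssim c^3m .
\end{equation}
Set $M_t=0$ if $|z_t|<c^{1/4}$, and $M_t=c^{-1/2}\langle z_t\rangle$ otherwise. By Lemma \ref{lemLLN} again,
\[
\sum_te^{-M_t^2/(16K_X)}\lesssim\#\{t:|z_t|<c^{1/4}\}+c\sum_t\langle z_t\rangle^{-2}\lesssim c^{1/4}m .
\]
Hence \eqref{eq:X1} gives
\begin{equation}\label{eq:disp}
\sup_{v\in\V_h}\sum_t(X_t^Tv)^2I(|X_t^Tv|\ge M_t)\lesssim c^{1/4}m .
\end{equation}
Call $t$ \emph{displaced} if $|X_t^Tv_0|\ge M_t$. An index that is not displaced satisfies $|\Delta_t|\le c^{1/4}|\xi_t|$.

Let $T$ consist of the displaced indices and those with $|z_t|\le2$. By Lemma \ref{lemDet}, indices outside $T$ contribute nothing. We claim that
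\begin{equation}\label{eq:T}
\#T\lesssim m,\qquad\sum_{t\in T}(X_t^Tv)^2\lesssim m .
\end{equation}
For the indices with $|z_t|\le2$, use Lemma \ref{lemLLN} and \eqref{eq:X1} with thresholds in $\{0,\infty\}$. Every other $t\in T$ has $|X_t^Tv_0|\ge M_t\ge1$, and either $|X_t^Tv|\ge M_t$ or $|X_t^Tv|\le|X_t^Tv_0|$. So \eqref{eq:disp} covers these indices.

\emph{Step 3: the remainder.} Let $S_t'=S_tI(t\text{ tame})$ and $R_t'=\psi_t-h\phi(z_t)U_t-S_t'\Delta_t$. We use the first bound of \eqref{eq:R} for wild indices and the second for tame ones. By \eqref{eq:Esmall}--\eqref{eq:T}, for large $n$,
\begin{align*}
\sum_tR_t'^2&\lesssim h^2\sum_{t\text{ wild}}B_t^2+c^{-1/8}\sum_{t\text{ displaced}}\Delta_t^2+c^{-1/8+1/2}\sum_{t\in T}\Delta_t^2+\frac{h^2m}{\log n}\\
&\lesssim(c+c^{1/8}+c^{3/8})(ch)^2m .
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:T} give $|\sum_t(X_t^Tv)R_t'|\lesssim c^{17/16}hm$.

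\emph{Step 4: the leading terms.} By Lemma \ref{lemLLN} and $\E[U_1]=0$, we have $|\sum_t\phi(z_t)U_t|\le c^3m$ and $\sum_t\phi(z_t)^2U_t^2\lesssim m$. Thus \eqref{eq:X3} gives
\[
\Big|h\sum_t\phi(z_t)U_t\,X_t^Tv\Big|\lesssim c^{3/2}hm .
\]
The coefficients $S_t'$ depend only on the errors. They vanish for $|z_t|>1$, so $\max_t|S_t'|\lesssim c^{-1/16}$. Lemma \ref{lemLLN} and \eqref{eq:wild} give $\sum_tS_t'=m\{\mu+\OO(c^3)\}$ and $\sum_tS_t'^2\lesssim m$. By \eqref{eq:X2},
\[
\sum_tS_t'\Delta_t\,X_t^Tv=\mu m\,v^T\Sigma\delta+\OO(c^{5/2}hm).
\]
Altogether, $v^T\sum_tX_t\psi_t=\mu m\,v^T\Sigma\delta+\OO(c^{17/16}hm)$. For the denominator of $g$, Lemma \ref{lemLLN} and \eqref{eq:T} give
\[
\sum_tw(r_t/h)=\sum_tw(z_t)+\OO\Big(\sum_{t\in T}|\Delta_t|/h\Big)=m\{\mu+\OO(c)\}.
\]
This proves the first two claims. The third holds because each of $h\phi(z_t)U_t$, $S_t'\Delta_t$ and $R_t'$ has sum of squares $\OO(h^2m)$.
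\end{proof}

We now prove Theorem \ref{thm1}. Write $\delta_k=\alpha^{(k)}-\alpha_0$.

\emph{The initial estimators.} We use the following deterministic fact from Bickel et al.\ (2009) \cite[Lemma 4.1 and the proof of Theorem 7.2]{BRT}. Suppose that the principal submatrices of $n^{-1}\sum_tX_tX_t^T$ of order $\min(p,Cs)$ have eigenvalues in $[1/(2K_X),2K_X]$, where $C=C(K_X)$ is a large integer. If the penalty level is at least $4\|n^{-1}\sum_tX_te_t\|_\infty$, then the Euclidean error of the Lasso is at most a constant times $\sqrt s$ times the penalty level.

The eigenvalue condition holds with probability tending to one, by \eqref{eq:X2} with $a_t=1$. Next, \eqref{eq:X3} with $a_t=e_t$, together with $\sum_te_t=\Op(\sqrt n)$, gives $\|n^{-1}\sum_tX_te_t\|_\infty=\Op(\sqrt{\log(ep)/n})$. For large $n$ we have $s_0\ge s$, so thresholding at most doubles the error. Hence $\|\delta_0\|=\Op(n^{-\iota/2}\log n)$. By \eqref{eq:X1} with $M_t=0$, we also have $\sum_t(X_t^T\delta_0)^2=\Op(n\|\delta_0\|^2)$. Lemma \ref{lemVol}(a) now shows that $\tilde\theta_n$ has a polynomial rate.

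\emph{A thresholding inequality.} Let $b\in\R^p$ and $j>s$. Let $I_0$ be the support of $\alpha_0$ and $I_1$ the set of $j$ indices kept by $\mathcal T_j(b)$. No entry of $b$ on $I_0\setminus I_1$ is larger in absolute value than any of the at least $j-s$ entries on $I_1\setminus I_0$, and $b=b-\alpha_0$ on the latter set. Therefore
\begin{equation}\label{eq:HT}
\begin{split}
\|\mathcal T_j(b)-\alpha_0\|&\le\|(b-\alpha_0)_{I_0\cup I_1}\|+\|b_{I_0\setminus I_1}\|\\
&\le\big(1+\sqrt{s/(j-s)}\big)\|(b-\alpha_0)_{I_0\cup I_1}\| .
\end{split}
\end{equation}
If $j=p$, nothing is removed and the factor is $1$.

\emph{The induction.} Put $\gamma=K_X^{-2}$ and $s^+=\min\{p,\lceil(1+16/\gamma^2)s\rceil\}$, so that $H(s^+)\lesssim H(s)$. Let $k^\ast$ be the largest $k$ with $nh_k\ge AH(s^+)$. For large $n$ it exists and is smaller than $k_n$. Then $h_{k^\ast}\lesssim AH(s)/n$, and $s_k\ge s^+$ for $k\le k^\ast$.

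Fix $c\le1/2$ so small that Lemma \ref{lemMain} applies and its first bound is at most $\gamma ch/4$. For $k\le k^\ast$, let $\V_{h_k}$ be the $\min(p,2s_{k-1})$-sparse unit ball, where $s_{-1}:=s_0$. Its complexity is at most $4H(s_{k-1})\le4nh_k/(\varrho A)$. This is at most $c^3nh_k$ if $A\ge A_0:=4/(\varrho c^3)$. Since $AH(s^+)\ge\log p\to\infty$, Lemma \ref{lemMain} applies to all these bandwidths.

We show that, on an event of probability tending to one, $\alpha^{(k)}$ is $s_{k-1}$-sparse and $\|\delta_k\|\le ch_k$ for all $k\le k^\ast+1$. This holds for $k=0$ because $h_0\ge\varrho e^{-\sqrt{\log n}}$. Suppose that it holds for some $k\le k^\ast$, so that $\delta_k\in ch_k\V_{h_k}$. Let $b=\alpha^{(k)}-K_X^{-1}g(\alpha^{(k)},h_k)$. Since $\|I_p-\Sigma/K_X\|\le1-\gamma$, the restriction of $b-\alpha_0$ to any set of at most $2s_k$ indices has norm at most $(1-3\gamma/4)ch_k$. By \eqref{eq:HT},
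\[
\|\mathcal T_{s_k}(b)-\alpha_0\|\le(1+\gamma/4)(1-3\gamma/4)ch_k\le(1-\gamma/2)ch_k=ch_{k+1}.
\]
The proposed step thus has length at most $2ch_k\le h_k$. The projection in \eqref{eq:iter} is inactive, so $\alpha^{(k+1)}=\mathcal T_{s_k}(b)$ and the induction is complete.

Each later step has length at most $h_k$. Consequently
\[
\|\hat\alpha_n-\alpha_0\|\le ch_{k^\ast+1}+\sum_{k>k^\ast}h_k\lesssim h_{k^\ast}\lesssim AH(s)/n .
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm2}}\label{appC}
Condition on the errors, on $(Z_t)$ and on the first half of the design. Then $\delta=\hat\alpha_n-\alpha_0$ and $\tilde\theta_n$ are fixed, and the pairs $(X_t,W_t)$ in the second half are still i.i.d.\ Gaussian. The vector $\psi$ depends on these pairs only through
\[
\Delta_t=X_t^T\delta+\lambda W_t .
\]
The variable $\lambda(\Sigma^{-1}X_t)_j-\delta_jW_t$ is uncorrelated with $\Delta_t$, hence independent of it. Conditionally also on $(\Delta_t)$, we therefore have
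\begin{equation}\label{eq:pivot}
\lambda G_j-\delta_jQ\sim N\big(0,\ \|\psi\|^2\{\lambda^2(\Sigma^{-1})_{jj}+\delta_j^2\}\big).
\end{equation}
This proves \eqref{eq:cover}.

For large $A'$, Theorem \ref{thm1} gives $\|\delta\|\le\lambda$ with probability tending to one. The augmented design $(X_t,W_t)$ satisfies Assumption \ref{A4} with constant $3K_X$. Its true coefficient is $(\alpha_0,0)$, and the error $\bar\delta=(\delta,\lambda)$ has norm at most $2\lambda=ch$, where $c=2/A'$. We apply Lemma \ref{lemMain} to the second half, with the single bandwidth $h$ and with $\V_h$ the unit ball of the line through $\bar\delta$. Here $m$ is $h$ times the size of that half, so $m\asymp H(s)\to\infty$.

Let $v^2=\delta^T\Sigma\delta+\lambda^2\ge\lambda^2$ be the variance of $\Delta_t$. For large $A'$, the lemma gives, with probability tending to one,
\[
\sum_t\Delta_t\psi_t\ge\{v^2-Cc^{1/16}\lambda^2\}\sum_tw(r_t/h)\ge\frac{\mu mv^2}4,\qquad\|\psi\|\lesssim h\sqrt m .
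\]
Write $W_t=\lambda\Delta_t/v^2+W_t'$, where the $W_t'$ are i.i.d.\ centred Gaussian, independent of $(\Delta_t)$, with variance at most one. Then $Q=\lambda v^{-2}\sum_t\Delta_t\psi_t+\Op(\|\psi\|)$. Since $h=A'\lambda$ and $m\to\infty$, we get $Q\ge\mu\lambda m/8$ with probability tending to one.

Now $\check\alpha_{nj}-\alpha_{0j}=-(\lambda G_j-\delta_jQ)/Q$. By \eqref{eq:pivot} and a union bound over $j$, with probability tending to one,
\[
\|\check\alpha_n-\alpha_0\|_\infty\lesssim\frac{\lambda\|\psi\|\sqrt{\log p}}{Q}\lesssim h\sqrt{\frac{\log p}m}\lesssim\frac{\sqrt{H(s)\log p}}n .
\]
As $\log p\le H(s)$, it follows that $\|\hat\alpha_n-\check\alpha_n\|_\infty\lesssim\lambda$. Every $a\in\mathcal C_j$ thus satisfies
\[
Q|a-\check\alpha_{nj}|\le q\|\psi\|\{C\lambda+|a-\check\alpha_{nj}|\}.
\]
Since $\|\psi\|/Q\lesssim m^{-1/2}\to0$, we conclude that $|a-\check\alpha_{nj}|\lesssim\lambda/\sqrt m\lesssim\sqrt{H(s)}/n$, uniformly in $j$. This proves \eqref{eq:sup}, and the statement on the support follows. \qed

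\section{Proof of Theorem \ref{thm3}}\label{appD}
The variables $X_te_t$ are square-integrable martingale differences, so $\alpha^{(0)}-\alpha_0=\Op(n^{-1/2})$. By Lemma \ref{lemVol}(a), Lemma \ref{lemE} applies. The matrix $\Omega=f(0)\E[\omega_1x_1x_1^T]\int w$ is positive definite.

Fix $c\in(0,1/2)$ and $\eta>0$. By Lemma \ref{lemLLN}, there is $M\ge1/c$ such that, for large $n$ and with probability at least $1-\eta$, the following bounds hold for all $m\ge M$:
\begin{gather*}
\Big\|\frac1m\sum_tS_tx_tx_t^T-\Omega\Big\|\le c,\qquad\Big\|\frac1m\sum_tw(z_t)x_tx_t^T-\Omega\Big\|\le c,\\
\Big\|\frac1m\sum_t\phi(z_t)U_tx_t\Big\|\le c^2,\qquad\sum_tB_t|z_t|^{-1/4}I(|z_t|\le2)\lesssim m .
\end{gather*}
Let $\|\delta\|\le ch$. Since $\|x_t\|\le1$, we have $|\Delta_t|\le ch$. By Lemma \ref{lemDet}, only the $\OO(m)$ indices with $|z_t|\le2$ contribute. Using $\min(1,x)\le x^{1/4}$ in \eqref{eq:R}, we get $\sum_t|R_t|\lesssim c^{5/4}hm$. Lemma \ref{lemE} and the Cauchy--Schwarz inequality give $\sum_t|\phi(r_t/h)E_t|\lesssim m/\sqrt{\log n}$. Hence, by \eqref{eq:expand} and for large $n$,
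\[
\sum_tx_t\psi_t=m\{\Omega\delta+\OO(c^{5/4}h)\},\qquad I_p+\sum_tw(r_t/h)x_tx_t^T=m\{\Omega+\OO(c)\},
\]
with constants not depending on $c$.

For small $c$, the bracket in \eqref{eq:ridge} is therefore within $ch/2$ of $\delta$, and the projection is inactive. By induction, $\|\alpha^{(k+1)}-\alpha_0\|\le ch_k/2$ as long as $nh_k\ge M$. The remaining steps have total length at most $2M/n$. So $\|\bar\alpha_n-\alpha_0\|\le3M/n$ with probability at least $1-\eta-o(1)$, which is the first claim. The second follows from Lemma \ref{lemVol}(b). \qed

\section{Proof of Theorem \ref{thm4}}\label{appE}
\emph{Step 1: properties of regular densities.} The divergence dominates the squared Hellinger distance. Thus \eqref{eq:reg} gives $\|\sqrt f(\cdot-\mu)-\sqrt f\|_{L^2}\lesssim|\mu|$, so $\sqrt f$ has a square-integrable weak derivative. In particular, $f$ has a bounded continuous version. If $f(0)>0$, then $\E[|\epsilon_1|^{-1}]=\infty$. If $f(0)=0$, then $f(x)\lesssim|x|$ by the Cauchy--Schwarz inequality, and Hardy's inequality gives $\E[\epsilon_1^{-2}]\le4\int\{(\sqrt f)'\}^2<\infty$. Hence \eqref{eq:neg} is equivalent to $f(0)=0$.

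Let $\nu=1$ in parts (a) and (b), and $\nu=2$ in part (c). For all $y\in\R$,
\begin{equation}\label{eq:mod}
\E\big[\log^2|1+y/\epsilon_1|+\min(1,y^2/\epsilon_1^2)\big]\lesssim|y|^\nu .
\end{equation}
For $\nu=1$, bound $f$ by a constant and rescale the variable of integration by $y$. For $\nu=2$, the integrand is $\OO(y^2/\epsilon_1^2)$ on $\{|\epsilon_1|\ge2|y|\}$. On the complement $f\lesssim|y|$, and the same rescaling applies.

\emph{Step 2: a reference law.} We reveal $\F_0$ and the design to the statistician, and let $P_\alpha$ be the law of the resulting data. The divergence between two such laws can be infinite. We therefore construct, for each $\rho\in(0,1]$, a single law $P^\ast$ with
\begin{equation}\label{eq:KL}
\sup_{\|\alpha\|\le\rho}\KL(P_\alpha,P^\ast)\le Cn\rho^\nu .
\end{equation}
Let $\bar\sigma_t$ be the volatility obtained from \eqref{eq:vol} with the true presample values and with $Y_i$ in place of $e_i$ for $i\ge1$. Put
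\[
q_t=\frac12\max\Big\{\rho^\nu,\ \max_{1\le j<t}2^{-j}\min(1,\rho^2/Y_{t-j}^2)\Big\}.
\]
Under $P^\ast$ the revealed variables keep their law. Given these and $Y_1,\dots,Y_{t-1}$, the ratio $Y_t/\bar\sigma_t$ has density $(1-q_t)f+q_tf_{\mathrm C}$, where $f_{\mathrm C}$ is the standard Cauchy density.

Fix $\|\alpha\|\le\rho$ and work under $P_\alpha$. Write
\[
V_t=\max(1,|X_t^T\alpha|/\rho),\qquad\mu_t=X_t^T\alpha/\sigma_t,\qquad l_t=\log|Y_t/e_t|=\log|1+\mu_t/\epsilon_t| .
\]
The variables $V_t$ are independent of the errors and have bounded moments of every order. Also $|\mu_t|\le\rho V_t/\sigma_t$. The conditional density of $Y_t/\bar\sigma_t$ is $f_{\mu_t,v_t}$, where
\[
v_t=\log(\sigma_t/\bar\sigma_t)=-\sum_{j=1}^{t-1}\pi_j(\theta_0)\,l_{t-j}.
\]
Let $K_t$ be the conditional divergence at time $t$. If $|\mu_t|,|v_t|\le1$, we drop the Cauchy component, and \eqref{eq:reg} gives $K_t\le2q_t+C(\mu_t^2+v_t^2)$. Otherwise we drop the other component, and boundedness of $f$ gives $K_t\le\log(1/q_t)+C(1+|\mu_t|+|v_t|)$. In both cases,
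\begin{equation}\label{eq:Kt}
K_t\lesssim q_t+v_t^2+|\mu_t|^\nu+\log(1/q_t)\{I(|\mu_t|>1)+I(|v_t|>1)\}.
\end{equation}

\emph{Step 3: each term of \eqref{eq:Kt} has mean $\OO(\rho^\nu)$.} This is immediate for $|\mu_t|^\nu$. By \eqref{eq:mod}, the conditional mean of $l_i^2$ given $\F_{i-1}$ and the design is $\OO((\rho V_i/\sigma_i)^\nu)$. Since $\sum_j|\pi_j|<\infty$, this handles $v_t^2$. The inequality $\min(1,\rho^2/Y_i^2)\le\min(1,4\rho^2V_i^2/e_i^2)$ and \eqref{eq:mod} handle $q_t$. For the fourth term, $\log(1/q_t)\le\log(2/\rho^\nu)$, while $\PP[|\mu_t|>1]\lesssim\rho^{\nu+\tau}$ by Markov's inequality.

For the last term, put $c_1=1/\sum_jj^2|\pi_j(\theta_0)|$. If $|v_t|>1$, then $|l_{t-j}|>c_1j^2$ for some $j<t$. Since $l_i=-\log|1-X_i^T\alpha/Y_i|$, this forces $|Y_{t-j}|\lesssim\rho V_{t-j}$, and hence $\log(1/q_t)\lesssim j+\log V_{t-j}$. By the conditional Markov inequality,
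\[
\E\big[\log(1/q_t)I(|v_t|>1)\big]\lesssim\sum_{j=1}^{t-1}j^{-4}\,\E\big[(j+\log V_{t-j})(\rho V_{t-j}/\sigma_{t-j})^\nu\big]\lesssim\rho^\nu .
\]
The chain rule for the divergence now gives \eqref{eq:KL}.

\emph{Step 4: Fano's inequality.} Take $N\ge16$ parameters of norm at most $\rho$. Under the uniform prior, \eqref{eq:KL} bounds the mutual information between the parameter and the data by $Cn\rho^\nu$. So any rule for identifying the parameter has average error probability at least
\[
1-\frac{Cn\rho^\nu+\log2}{\log N},
\]
which is at least $1/2$ if $Cn\rho^\nu\le(\log N)/4$.

For (b), take all $N=\binom ps\ge(p/s)^s$ vectors with $s$ entries equal to $\rho/\sqrt s$ and the others zero, where $\rho=cs\log(p/s)/n$.

For (a) and (c), we use the sparse Varshamov--Gilbert bound (Massart (2007) \cite[Lemma 4.10]{Massart}). For $s\le p/4$ it provides $N$ binary vectors with $s$ ones and mutual Hamming distances at least $s/2$, where $\log N\gtrsim s\log(p/s)$. If $s>p/4$, we apply it with $\lfloor p/4\rfloor$ in place of $s$. If $H(s)$ is below an absolute constant, we use $16$ equally spaced points on a coordinate axis instead. In each case, rescaling gives $N\ge16$ vectors that are $s$-sparse, have norm at most $\rho$ and mutual distances $\gtrsim\rho$, with $\log N\gtrsim H(s)$. Taking $\rho^\nu$ to be a small multiple of $H(s)/n$, and applying the bound above to the rule that picks the vector nearest to $\alpha_n^\dagger$, completes the proof. \qed

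\end{document}
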